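\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}

\title{A Memory Law for PAC Learning with Malicious Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much memory is needed to learn in the malicious noise model of Valiant (1985), where the adversary knows the state of the learner. Take linear threshold functions over any smooth feature map of effective dimension $N$, under any marginal that concentrates like a $d$-dimensional Gaussian. We prove that at a constant noise rate, a one-pass learner that reads $n$ examples needs $Nd/\operatorname{polylog}(n)$ bits to gain a constant advantage over random guessing. This is the size of a training set, which is $d$ times the size of the model. The bound is unconditional. It shows that the memory complexity of degree-$k$ polynomial threshold functions over the Gaussian or the hypercube is $\tilde\Theta(d^{k+1})$, whereas in the Gaussian case $\tilde O(d^k)$ bits suffice against independent outliers. We further extend the argument to halfspaces under every isotropic log-concave marginal, where $\tilde\Omega(d^2)$ bits are necessary. At constant error, the sample-optimal learner of Shen (2021) therefore also stores a near-optimal amount of data, on each distribution to which it applies.
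\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the memory needed for PAC learning when an adversary corrupts both instances and labels. On clean and well-behaved data, a linear classifier can be trained by an online method that keeps its weights and discards each example after one use. Algorithms that tolerate corrupted instances usually keep a whole batch of examples, in order to search it for outliers. We ask whether this is necessary in the following classical model \cite{Val85,KL93}.

\begin{definition}[Malicious noise]\label{def:mal}
Let $D$ be a distribution on $\X$, let $f:\X\to\{\pm1\}$ be the target, and let $\eta\in(0,\frac12)$. At each step, independently with probability $1-\eta$, the learner receives $(x,f(x))$ with $x\sim D$. Otherwise it receives a pair chosen by an adversary who knows $D$, $f$ and the current state of the learner. The error of a hypothesis is the probability that it disagrees with $f$ under $D$.
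\end{definition}

For homogeneous halfspaces in $\R^d$ under isotropic log-concave marginals, the noise tolerance and the sample size are well understood. Following \cite{KKMS08,KLS09}, Awasthi, Balcan and Long \cite{ABL17} reached error $\epsilon$ at noise rate $\Omega(\epsilon)$ in polynomial time. Shen \cite{She21} showed that $\tilde O(d/\epsilon)$ examples suffice, because outlier removal already succeeds on a working set of $\tilde O(d)$ points. That working set occupies $\tilde O(d^2)$ numbers, while the output is a single vector.

For a class with $N$ parameters the corresponding gap is between $Nd$ and $N$. One might hope to close it by reading more examples. Indeed, Diakonikolas, Kane, Pensia and Pittas \cite{DKPP22} gave robust estimators with nearly linear memory when the outliers are independent draws from a fixed distribution. So we ask: \emph{given as many examples as it likes, within reason, can a learner tolerate malicious noise with memory close to the size of its model?}

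We show that it cannot, under a general condition on the data. Our notion of learner restricts only the memory.

\begin{definition}[Learner]\label{def:learner}
An \emph{$(m,n)$-learner} has $2^m$ states and reads $n$ labeled examples, one at a time. Its next state is an arbitrary randomized function of the time, the current state and the current example. Its output is an arbitrary, possibly randomized, hypothesis determined by the final state. It \emph{fails} on a class at noise rate $\eta$ if, for some target in the class and some adversary, its expected error is at least $\frac12-\eta$.
\end{definition}

The learner may depend on $D$ and on the class, and it has unlimited time and workspace within each step. The adversary does not see its future coin tosses.

Our classes consist of the functions $f_w(x)=\sign(w\cdot\phi(x))$, $w\in\R^p$, where $\phi$ is a continuous map from a Polish space $\X$ to the unit sphere of $\R^p$. The \emph{effective dimension} of $\phi$ is
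\[
N:=\frac{1}{\E_{x,x'\sim D}\,(\phi(x)\cdot\phi(x'))^2}=\frac1{\|\E\,\phi(x)\phi(x)^\top\|_F^2}.
\]
We always have $N\le p$, with equality when $\E\phi\phi^\top=I/p$.

\begin{assumption}\label{as:iso}
There are a number $\Delta>0$ and a continuous pseudo-metric $\dist$ on $\X$ such that:
\begin{enumerate}
\item (smoothness) $\|\phi(x)-\phi(x')\|^2\le\dist(x,x')$ for all $x,x'$;
\item (isoperimetry) $\E_D\, e^{\lambda(F-\E_D F)}\le e^{\lambda^2/(2\Delta)}$ for every $1$-Lipschitz $F$ and every $\lambda\in\R$.
\end{enumerate}
\end{assumption}

For example, if $D=\Nor(0,I_d)$ and $\phi$ is $(c/\sqrt d)$-Lipschitz, then $\dist(x,x')=2c\|x-x'\|/\sqrt d$ gives $\Delta=d/(4c^2)$. Thus $\Delta$ plays the role of the input dimension.

\subsection{Main results}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\ge3$, $\eta\in(0,\frac12)$ and $\ell=(\log n/\eta)^C$. Suppose that Assumption~\ref{as:iso} holds and that $N,\Delta\ge\ell$. Then every $(m,n)$-learner with
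\[
m\le N\Delta/\ell
\]
fails on $\{f_w:w\in\R^p\}$ at noise rate $\eta$.
\end{theorem}

The theorem requires no symmetry or algebraic structure of $D$ or $\phi$, and the number of examples enters only through its logarithm. Here are two instances.

\begin{corollary}\label{cor:ex}
Fix $k\ge1$ and $\eta\in(0,\frac12)$, and let $d$ be large.
\begin{enumerate}
\item Consider degree-$k$ polynomial threshold functions (PTFs) under $\Nor(0,I_d)$ or the uniform distribution on $\{\pm1\}^d$. A learner that reads $\operatorname{poly}(d)$ examples and does not fail has $\tilde\Omega(d^{k+1})$ bits. For fixed $\gamma\in(0,1)$, a learner with $d^{k+1-\gamma}$ bits that does not fail reads $\exp(d^{\Omega(\gamma)})$ examples.
\item Let $d\le J\le\operatorname{poly}(d)$, and draw $\omega_1,\dots,\omega_J$ independently from $\Nor(0,\frac{\log J}{d}I_d)$. Under $\Nor(0,I_d)$, consider the networks
\[
x\mapsto\sign\Big(\sum_{j\le J} w_j\cos(\omega_j\cdot x)+w_j'\sin(\omega_j\cdot x)\Big),
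\]
where the $\omega_j$ are known to the learner at no cost. With probability at least $0.9$ over the $\omega_j$, a learner that reads $\operatorname{poly}(d)$ examples and does not fail has $\tilde\Omega(Jd)$ bits, although there are only $2J$ weights to learn.
\end{enumerate}
\end{corollary}

Known results show that the first bound is tight, and that the extra factor $d$ is caused by the adversary's knowledge of the state.

\begin{proposition}\label{prop:upper}
For fixed $k$ and $\epsilon$ there is $\eta>0$ such that, for large $d$, degree-$k$ PTFs can be learned to error $\epsilon$ with probability $\frac45$ from $\operatorname{poly}(d)$ examples using:
\begin{enumerate}
\item $\tilde O(d^{k+1})$ bits under malicious noise of rate $\eta$, for both marginals above;
\item $\tilde O(d^{k})$ bits for the Gaussian marginal, if the corrupted examples are independent draws from a fixed unknown distribution.
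\end{enumerate}
\end{proposition}

\subsection{Extension to log-concave marginals}

An isotropic log-concave distribution may have exponential tails, and then Assumption~\ref{as:iso} need not hold with $\Delta$ close to $d$. Our proof needs only a weaker condition, which stochastic localization provides.

\begin{theorem}\label{thm:lc}
There is an absolute constant $C$ with the following property. Let $n\ge3$, $\eta\in(0,\frac12)$, $\ell=(\log(nd)/\eta)^C$ and $d\ge\ell$. For \emph{every} isotropic log-concave distribution on $\R^d$, every $(m,n)$-learner with $m\le d^2/\ell$ fails on homogeneous halfspaces at noise rate $\eta$.
\end{theorem}

At constant error, the working set of \cite{She21} therefore cannot be replaced by any data structure that is smaller by more than polylogarithmic factors. This remains true for a learner that is designed for one marginal, sees all labels, and reads any polynomial number of examples.

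Our bounds lose a polynomial factor in $\eta$, and we have not optimized the exponent $C$. They are nearly tight when the noise rate is constant or inverse polylogarithmic.

\subsection{Related works}

Raz \cite{Raz19} proved that learning parities requires quadratic memory or exponentially many examples, as conjectured in \cite{SVW16}. The method extends to other algebraic classes, including polynomials over $\mathbb F_2$ \cite{GRT18,BOY18}. Those classes are hard without noise, whereas halfspaces and PTFs of constant degree under the Gaussian are not. Tradeoffs for continuous problems with independent samples appear in \cite{SSV19} and in the recent preprint \cite{MST27}. Feng \cite{Fen17} studied space and communication for learning with malicious errors by means of communication complexity.

The results closest in form to ours are those of Brown, Bun and Smith \cite{BBS22}; see also \cite{BBFST21}. For particular noise-free problems, they prove memory bounds of the form (model size)$\times$(example size). Their bounds hold at near-minimal sample size and decay in proportion to $1/n$. Ours decays polylogarithmically in $n$ and holds under a general geometric condition. That condition is modeled on the law of robustness of Bubeck and Sellke \cite{BS21}, where isoperimetry forces a factor $d$ of overparametrization for smooth interpolation. Their law concerns perturbations at test time, and ours concerns corruption during training.

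Adversaries that see the state of a streaming algorithm were studied by Ajtai et al.\ \cite{ABJ22}, and adaptive streaming was separated from oblivious streaming in \cite{KMNS21}. In these works the adversary writes the entire stream. Here it controls only a random $\eta$ fraction. Blanc and Valiant \cite{BV25} showed that adaptive and oblivious contamination are equivalent up to polynomial changes in sample size, with no constraint on memory.

We borrow several ideas. Outliers that cancel the mean are standard in statistical query lower bounds \cite{DKS17}. Greedy tampering with a conditional success probability, and concentration of measure, have been used in poisoning attacks \cite{MM17,MDM19}. Hypercontractivity was used to sample sets of small measure by Klartag and Regev \cite{KR11}. Our coupling is Marton's \cite{Mar86}.

\medskip\noindent\textbf{Notations.}
Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $d$. The letter $\xi$ denotes an independent standard Gaussian of the appropriate dimension. For distributions on $\X$, we write $W(\nu,\nu')$ for the least value of $\E\|\phi(x)-\phi(x')\|$ over couplings. For a unit vector $e$, we write
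\[
w[e\leftarrow t]=(I-ee^\top)w+te,\qquad Y[e\leftarrow v]=(I-ee^\top)Y+ev^\top
\]
for a vector $w$, or a matrix $Y$, whose component along $e$ has been replaced. The letters $c$ and $C$ denote absolute constants.

\medskip\noindent\textbf{Roadmap.}
Section~\ref{sec:lb} proves Theorem~\ref{thm:main}, Section~\ref{sec:lc} proves Theorem~\ref{thm:lc}, and Section~\ref{sec:con} concludes. The appendices contain the cited tools and the remaining proofs.

\section{The Memory Lower Bound}\label{sec:lb}

\subsection{The approach}

Let $V_t(w,s)$ be the final accuracy of the learner against the best adversary, when the target is $f_w$ and the state at time $t$ is $s$. We look for a prior on $w$ such that, at every state, some example chosen \emph{without knowing $w$} is almost as useful on average as a clean example. The noise pays for the word ``almost''. A stream of such examples says nothing about $w$, so the learner cannot have been accurate.

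The prior is planted on a random pool of nearly $N$ instances, whose labels it almost determines. A small fraction of outliers in the pool makes the mean of the prior zero. As a result, the prior is insensitive to small movements of the pool. By isoperimetry, small movements are enough to leave any set of pools of measure about $e^{-N\Delta/\ell}$ and reach a typical pool. This will show that, for each state, the unsuitable pools are so rare that we can take a union bound over all states.

The main obstacle is that the malicious adversary cannot delete clean examples. The value of a clean example may come from an event of probability $1/n$ that depends on $w$, and we must reproduce this value up to a \emph{multiplicative} error $\eta$. For this purpose we build a sketch of the prior, made of polylogarithmically many vectors, from which the probabilities of rare events can be estimated.

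\subsection{Hyper-parameter setting}

Given $n$ and $\eta$, we set
\begin{gather*}
\alpha=\frac{\eta}{100},\qquad \delta=\frac{\eta}{20n},\qquad L=\log\frac1\delta,\qquad \sigma=\frac\alpha L,\qquad H=\frac2\sigma,\\
q=\lceil\sigma^{-9}\rceil,\qquad R=2qH,\qquad \rho=R^{-7}.
\end{gather*}
Note that $1/\rho\le(\log n/\eta)^{O(1)}$. The marginal enters the proof through $N$ and the following property.

\begin{definition}\label{def:conc}
The distribution $D$ is \emph{$(\rho,b)$-concentrated} if:
\begin{enumerate}
\item[(a)] there is a distribution $D_0$ such that $W(\nu,D)\le\rho\,\big(1+\KL(\nu\|D_0)/b\big)$ for every distribution $\nu$;
\item[(b)] $W(\nu,D)\le\rho$ for every distribution $\nu\le e^{1/\rho}D$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:tech}
Suppose that $D$ is $(\rho,b)$-concentrated, $b\ge1/\rho$ and $N\ge4\rho^{-4}$. Then every $(m,n)$-learner with $m\le\rho^4Nb/4$ fails on $\{f_w\}$ at noise rate $\eta$.
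\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b=\rho^4\Delta/2$, and choose $C$ so that $\ell\ge8\rho^{-8}$. Then $b\ge1/\rho$. Smoothness, Jensen's inequality and Fact~\ref{fact:bg} give
\[
W(\nu,D)\le\big(2\KL(\nu\|D)/\Delta\big)^{1/4}=\rho\,\big(\KL(\nu\|D)/b\big)^{1/4}.
\]
This implies (a) with $D_0=D$, and also (b). Apply Theorem~\ref{thm:tech}.
\end{proof}

For the rest of the section we assume the hypotheses of Theorem~\ref{thm:tech}. Lemmas~\ref{lem:h}--\ref{lem:fresh} are proved in Appendix~\ref{app:lb}.

\subsection{The planted prior and its sketch}

We begin with a mean-zero variable which, after smoothing, nearly dominates the half-normal distribution.

\begin{lemma}\label{lem:h}
There is a finitely supported random variable $h$ with $\E h=0$ and $|h|\le H$, all of whose atoms have mass at least $\sigma^3/4$, such that for every $F:\R\to[0,1]$,
\[
2\,\E\big[F(\xi)\one\{\xi>0\}\big]\le(1+6\alpha)\,\E F(h+\sigma\xi)+\delta .
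\]
\end{lemma}

Fix an even integer $r\in[\rho^4N/2,\rho^4N]$ and labels $y_i=(-1)^i$. A \emph{pool} is a tuple $Z=(z_1,\dots,z_r)\in\X^r$. Let $u_1,\dots,u_r\in\R^p$ be orthonormal vectors that minimize $\frac1r\sum_i\|u_i-\phi(z_i)\|$. We call $Z$ \emph{regular} if the minimum is at most $4\rho$. Let $P$ be the projection onto the span of the $u_i$. We call $x$ \emph{generic} for $Z$ if $\|P\phi(x)\|\le2\rho$.

\begin{lemma}\label{lem:pool}
A pool drawn from $D_0^r$ is regular with probability at least $\frac12$. For every pool, the instances that are not generic have $D$-measure at most $e^{-1/\rho}$.
\end{lemma}

Put $T=I-(1-\sigma)P$. The prior $\pi_Z$ is the law of
\[
w=\sum_{i\le r}y_ih_iu_i+T\xi ,
\]
where the $h_i$ are independent copies of $h$.

Now we define the sketch. Identify $\R^{q^2}$ with $q$ blocks of $q$ coordinates. Let $a\in\R^{q^2}$ be the random vector that vanishes outside one uniformly chosen block, and whose entries in that block are independent copies of $\sqrt q\,h$. Let $\Pi_Z$ be the law of the $p\times q^2$ matrix
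\[
Y=\sum_{i\le r}y_iu_ia_i^\top+TG,
\]
where the $a_i$ are independent copies of $a$ and $G$ has independent standard Gaussian entries. Let $\beta\in\R^{q^2}$ be the random unit vector obtained by choosing one coordinate in each block, uniformly and independently, and giving it the value $q^{-1/2}$. For every value of $\beta$, the vector $Y\beta$ has law $\pi_Z$. So one matrix $Y$ contains $q^q$ dependent samples of the prior. They suffice to estimate small expectations to within a small relative error.

\begin{lemma}\label{lem:sampler}
Let $Y=M_1A+M_2G$, where $M_1,M_2$ are fixed matrices, the rows of $A$ are independent copies of $a$, and $G$ is an independent standard Gaussian matrix with $q^2$ columns. Let $g:\R^p\to[\delta,1]$ and $\mu=\E_{Y,\beta}\,g(Y\beta)$. Then
\[
\Var_Y\big(\E_\beta\, g(Y\beta)\big)\le\alpha^4\mu^2/4 .
\]
\end{lemma}

Let $\Gamma$ be the standard Gaussian measure on $p\times q^2$ matrices. For $y=\pm1$, let $\Lambda_y$ be the density of $ya+\sigma\xi$ with respect to $\Nor(0,I_{q^2})$. Since the $u_i$ are orthonormal,
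\begin{equation}\label{eq:density}
\frac{d\Pi_Z}{d\Gamma}(Y)=\prod_{i\le r}\Lambda_{y_i}(Y^\top u_i).
\end{equation}
The next two lemmas are where we use $\E h=0$.

\begin{lemma}\label{lem:smooth}
We have $0<\Lambda_y\le e^{R^2}$. For every pool $Z$ and all unit vectors $e,e'$,
\[
\E_{Y\sim\Pi_Z}\big|\log\Lambda_y(Y^\top e)-\log\Lambda_y(Y^\top e')\big|\le R^4\|e-e'\|.
\]
\end{lemma}

\begin{lemma}\label{lem:fresh}
Let $x$ be generic for $Z$ and let $Y\sim\Pi_Z$. For every $F$ with values in $[0,1]$,
\[
\E F(Y)\le(1+\alpha)\,\E F\big(Y[\phi(x)\leftarrow\xi]\big)+e^{-3R^2/2}.
\]
The same holds with $w\sim\pi_Z$ in place of $Y$.
\end{lemma}

\subsection{Replacing a clean example by a fixed one}

Fix a label $y$ and a function $g:\R^p\times\X\to[\delta,1]$. For $w\sim\pi_Z$, define
\[
S_Z(x)=\E\, g(w,x),\qquad F_Z(x)=\E\, g\big(w[\phi(x)\leftarrow yh+\sigma\xi],\,x\big),\qquad \bar F_Z=\E_{x\sim D}F_Z(x).
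\]
Thus $S_Z(x)$ is the value of an instance chosen without knowledge of $w$, and $\bar F_Z$ is essentially the value of a clean example with label $y$. The following proposition is the core of the proof.

\begin{proposition}\label{prop:key}
The set $B$ of regular pools with $\sup_xS_Z(x)<(1-30\alpha)\bar F_Z$ satisfies $D_0^r(B)\le e^{-rb}$.
\end{proposition}

\begin{proof}
Suppose that $D_0^r(B)>e^{-rb}$.

\medskip\noindent\textbf{Step 1: one function approximates $F_Z$ for many $Z\in B$.}
For a matrix $Y_0$, let
\[
\hat F_{Y_0}(x)=\E_{\beta,h,\xi}\,g\big((Y_0\beta)[\phi(x)\leftarrow yh+\sigma\xi],\,x\big)\in[\delta,1].
\]
This function does not depend on $Z$. If $Y_0\sim\Pi_Z$, then $\hat F_{Y_0}(x)$ has mean $F_Z(x)$, and by Lemma~\ref{lem:sampler} its standard deviation is at most $\alpha^2F_Z(x)/2$. By Markov's inequality,
\begin{equation}\label{eq:acc}
\E_{x\sim D}\big|\hat F_{Y_0}(x)-F_Z(x)\big|\le\alpha^2\bar F_Z
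\end{equation}
holds with $\Pi_Z$-probability at least $\frac12$. By \eqref{eq:density} and Lemma~\ref{lem:smooth}, it holds with $\Gamma$-probability at least $\frac12e^{-rR^2}$. By Fubini's theorem there is a single $Y_0$ for which \eqref{eq:acc} holds on a set of pools $B'\subseteq B$ with
\[
D_0^r(B')\ge\tfrac12e^{-rR^2-rb}\ge e^{-3rb}.
\]
Write $\hat F=\hat F_{Y_0}$, let $\theta=\E_D\hat F$, and let $D'=(\hat F/\theta)\,D$. Then $D'\le D/\delta\le e^{1/\rho}D$. For $Z\in B'$, inequality \eqref{eq:acc} gives $\theta\ge(1-\alpha^2)\bar F_Z$, and hence
\begin{gather}
\sup_xS_Z(x)\le(1-29\alpha)\,\theta,\label{eq:sup}\\
D'\big\{x:F_Z(x)<(1-\alpha)\hat F(x)\big\}\le\frac{\E_D|\hat F-F_Z|}{\alpha\theta}\le2\alpha.\label{eq:inacc}
\end{gather}

\medskip\noindent\textbf{Step 2: moving the pool to independent instances.}
Let $Z$ have the law $D_0^r$ conditioned on $B'$, and let $\nu_i$ be the conditional law of $z_i$ given $z_1,\dots,z_{i-1}$. By the chain rule, $\sum_i\E\KL(\nu_i\|D_0)\le3rb$. For $i=1,\dots,r$ in turn, draw $(z_i,x_i)$ from an optimal coupling of $\nu_i$ and $D'$. Then $X=(x_1,\dots,x_r)$ has law $D'^{\,r}$. By Definition~\ref{def:conc},
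\[
\frac1r\sum_i\E\|\phi(z_i)-\phi(x_i)\|\le\frac1r\sum_i\E\,W(\nu_i,D)+W(D,D')\le5\rho.
\]
Since $Z$ is regular,
\begin{equation}\label{eq:close}
\frac1r\sum_i\E\|u_i-\phi(x_i)\|\le9\rho .
\end{equation}
Finally draw $Y\sim\Pi_Z$, independently of $X$ given $Z$.

\medskip\noindent\textbf{Step 3: a fresh planted instance is rarely deficient.}
Let $\hat g(Y,x)=\E_\beta\, g(Y\beta,x)$. Call the pair $(Y,x)$ \emph{deficient} if $\hat g(Y,x)<(1-2\alpha)\hat F(x)$. Define
\[
\Psi_i(Y,x)=\Lambda_{y_i}(Y^\top\phi(x))\cdot\big(1+\one\{y_i=y\text{ and }(Y,x)\text{ is deficient}\}\big)
\]
and $\psi_i(Y)=\E_{x\sim D'}\Psi_i(Y,x)$. We claim that
\begin{equation}\label{eq:psi}
\E\,\psi_i(Y)\le1+7\alpha .
\end{equation}
Condition on $Z\in B'$. Since $\Psi_i\le2e^{R^2}$, the instances that are not generic contribute at most $2e^{R^2+L-1/\rho}\le\alpha$.

Let $x$ be generic. Weighting the law of $Y[\phi(x)\leftarrow\xi]$ by $\Lambda_{y_i}(\xi)$ gives the law of $Y^+=Y[\phi(x)\leftarrow y_ia+\sigma\xi]$, with a new copy of $a$. So Lemma~\ref{lem:fresh}, applied to $\Psi_i/(2e^{R^2})$, yields
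\[
\E_Y\Psi_i(Y,x)\le(1+\alpha)\Big(1+\one\{y_i=y\}\Pr\big[(Y^+,x)\text{ is deficient}\big]\Big)+\alpha .
\]
Suppose that $y_i=y$. The matrix $Y^+$ has the form required in Lemma~\ref{lem:sampler}, and $\hat g(Y^+,x)$ has mean $F_Z(x)$. If $F_Z(x)\ge(1-\alpha)\hat F(x)$, then deficiency implies $\hat g(Y^+,x)<(1-\alpha)F_Z(x)$. By Chebyshev's inequality this has probability at most $\alpha$. The remaining $x$ have $D'$-measure at most $2\alpha$, by \eqref{eq:inacc}. Altogether $\E\psi_i(Y)\le(1+\alpha)(1+3\alpha)+2\alpha$, which proves \eqref{eq:psi}.

\medskip\noindent\textbf{Step 4: the moved instances behave like fresh ones.}
The function $\prod_i\Psi_i(Y,x_i)/\psi_i(Y)$ is a probability density with respect to $D'^{\,r}\otimes\Gamma$. By Gibbs' inequality, convexity of relative entropy and \eqref{eq:density},
\begin{align*}
\sum_i\E\log\frac{\Psi_i(Y,x_i)}{\psi_i(Y)}
&\le\KL\big(\operatorname{law}(X,Y)\,\big\|\,D'^{\,r}\otimes\Gamma\big)\\
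&\le\E\KL(\Pi_Z\|\Gamma)=\sum_i\E\log\Lambda_{y_i}(Y^\top u_i).
\end{align*}
Rearranging, and using Lemma~\ref{lem:smooth}, \eqref{eq:close}, Jensen's inequality and \eqref{eq:psi}, we obtain
\begin{align*}
\log2\sum_{i:\,y_i=y}\Pr\big[(Y,x_i)\text{ is deficient}\big]
&\le\sum_i\E\log\frac{\Lambda_{y_i}(Y^\top u_i)}{\Lambda_{y_i}(Y^\top\phi(x_i))}+\sum_i\log\E\psi_i(Y)\\
&\le r(9\rho R^4+7\alpha)\le8\alpha r .
\end{align*}
There are $r/2$ indices with $y_i=y$. For one of them, $(Y,x_i)$ is deficient with probability at most $24\alpha$. For that index,
\[
\E\,\frac{\hat g(Y,x_i)}{\hat F(x_i)}\ge(1-2\alpha)(1-24\alpha)\ge1-26\alpha .
\]
On the other hand, $\E[\hat g(Y,x_i)\mid Z,X]=S_Z(x_i)$, and $\E[1/\hat F(x_i)]=1/\theta$ because $x_i\sim D'$. By \eqref{eq:sup}, the same expectation is at most $1-29\alpha$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tech}}

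Fix a learner. Let $V_n(w,s)$ be the probability that the hypothesis of the final state $s$ agrees with $f_w$ on $x\sim D$. For $t=n,\dots,1$, let $G_{t,s}(w,x,y)$ be the expectation of $V_t(w,s')$, where $s'$ is the state reached from $s$ on reading $(x,y)$ at step $t$. Put $\underline G_{t,s}(w)=\inf_{x,y}G_{t,s}(w,x,y)$ and
\begin{equation}\label{eq:bellman}
V_{t-1}(w,s)=(1-\eta)\,\E_{x\sim D}\,G_{t,s}(w,x,f_w(x))+\eta\,\underline G_{t,s}(w).
\end{equation}
An adversary that always comes within $\eta/(2n)$ of the infimum holds the expected accuracy from the initial state $s$ to at most $V_0(w,s)+\eta/2$. It therefore suffices to find a prior with $\max_s\E_wV_0(w,s)\le\frac12+\frac\eta2$.

Apply Proposition~\ref{prop:key} to each triple $(t,s,y)$, with
\[
g^y(w,x)=\max\big\{\delta,\ G_{t,s}(w,x,y)-\underline G_{t,s}(w)\big\}.
\]
Since $m\le rb/2$, $r\ge 2$ and $b\ge L$, the exceptional sets have total measure at most $2n2^me^{-rb}\le2n\delta<\frac12$. By Lemma~\ref{lem:pool}, some regular pool $Z$ avoids all of them. Let $w\sim\pi_Z$ and put $\Phi_t=\max_s\E_wV_t(w,s)$.

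Fix $t$ and $s$, and write $S^y_Z$, $F^y_Z$ and $\bar F^y_Z$ for the quantities associated with $g^y$. For generic $x$, Lemma~\ref{lem:fresh} and then Lemma~\ref{lem:h} give
\begin{align*}
\E_w\,g^{f_w(x)}(w,x)&\le(1+\alpha)\sum_{y=\pm1}\E\Big[\one\{y\xi>0\}\,g^y\big(w[\phi(x)\leftarrow\xi],x\big)\Big]+\delta\\
&\le(1+8\alpha)\,\frac{F^{+1}_Z(x)+F^{-1}_Z(x)}2+3\delta .
\end{align*}
The other instances have measure at most $\delta$. So $K:=\E_{w}\E_{x\sim D}\,g^{f_w(x)}(w,x)$ satisfies $K\le(1+8\alpha)\max_y\bar F_Z^y+4\delta$. By the choice of $Z$,
\[
\sup_{x,y}S_Z^y(x)\ge(1-30\alpha)\max_y\bar F^y_Z\ge(1-\eta)K-4\delta.
\]
We have $G_{t,s}-\underline G_{t,s}\le g^y\le G_{t,s}-\underline G_{t,s}+\delta$. Together with \eqref{eq:bellman}, this gives
\[
\sup_{x,y}\E_wG_{t,s}(w,x,y)\ge\E_w\underline G_{t,s}(w)+(1-\eta)K-5\delta\ge\E_wV_{t-1}(w,s)-5\delta .
\]
For fixed $(x,y)$ the law of the next state does not depend on $w$, so the left-hand side is at most $\Phi_t$. Hence $\Phi_{t-1}\le\Phi_t+5\delta$, and $\Phi_0\le\Phi_n+\eta/4$.

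Finally, for generic $x$, Lemma~\ref{lem:fresh} shows that $f_w(x)$ takes each value with probability at most $\frac{1+\alpha}2+\delta$. Every fixed hypothesis thus has average accuracy at most $\frac{1+\alpha}2+2\delta\le\frac12+\frac\eta4$. So $\Phi_n\le\frac12+\frac\eta4$ and $\Phi_0\le\frac12+\frac\eta2$, as required. \qed

\section{Halfspaces under Log-Concave Marginals}\label{sec:lc}

In this section $D$ is isotropic and log-concave, $\X=\R^d\setminus\{0\}$ and $\phi(x)=x/\|x\|$. The functions $f_w$ are then the homogeneous halfspaces. Let $W_1$ be the Euclidean Wasserstein distance, and let $\kappa=C\log d$ be the factor in Fact~\ref{fact:lc}(1). Definition~\ref{def:conc} lets us draw the pool from a distribution $D_0$ other than $D$. We choose one that is close to $D$ and has Gaussian concentration.

\begin{lemma}\label{lem:D0}
For $0<t\le c/\log^2d$, there is a $t$-strongly log-concave distribution $D_0$ with $W_1(D_0,D)\le C\kappa\sqrt{td}$.
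\end{lemma}

\begin{proof}
Draw $x\sim D$ and $\xi\sim\Nor(0,I_d)$. For $s\in[0,t]$ put $\vartheta_s=sx+\sqrt s\,\xi$ and
\[
\mu_s(du)\propto\exp\big(\vartheta_s\cdot u-s\|u\|^2/2\big)\,D(du).
\]
Then $\mu_0=D$, and $\mu_t$ is $t$-strongly log-concave. Also $\mu_s$ is the conditional law of $x$ given $\vartheta_s$, so $\E\mu_s=D$.

Let $F$ be $1$-Lipschitz and let $\vartheta'_s=x+\xi/(2\sqrt s)$. By Cauchy--Schwarz and two uses of Fact~\ref{fact:lc}(1),
\[
\frac d{ds}\E_{\mu_s}F=\Cov_{u\sim\mu_s}\Big(F(u),\ \vartheta_s'\cdot u-\tfrac12\|u\|^2\Big)
\le\kappa\,\|\Cov\mu_s\|\,\big(\E_{u\sim\mu_s}\|\vartheta'_s-u\|^2\big)^{1/2}.
\]
The right-hand side does not depend on $F$, so its integral over $[0,t]$ bounds $W_1(\mu_t,D)$. By Fact~\ref{fact:lc}(3), $\E\|\Cov\mu_s\|^2\le4+s^{-2}e^{-c/s}\le C$. Moreover $\E\,\E_{u\sim\mu_s}\|\vartheta_s'-u\|^2\le Cd/s$. Another use of Cauchy--Schwarz gives
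\[
\E\,W_1(\mu_t,D)\le C\kappa\int_0^t\sqrt{d/s}\,ds=2C\kappa\sqrt{td}.
\]
Take $D_0$ to be a realization of $\mu_t$ that meets this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lc}]
We may assume that $d$ exceeds any fixed power of $\kappa/\rho$, by the choice of the exponent in $\ell$. Fact~\ref{fact:lc}(1) gives $\Var\|x\|^2\le4\kappa d$, so $D\{\|x\|<\sqrt d/2\}\le8\kappa/d$. Since $\E\phi\phi^\top$ has trace one,
\[
1/N\le\|\E\phi\phi^\top\|\le4/d+8\kappa/d\le12\kappa/d .
\]
Also $\|\phi(x)-\phi(x')\|\le\min\{2,\ 2\|x-x'\|/\|x\|\}$, so every $\nu$ satisfies
\begin{equation}\label{eq:WW}
W(\nu,D)\le4W_1(\nu,D)/\sqrt d+16\kappa/d .
\end{equation}
If $\nu\le e^{1/\rho}D$, Fact~\ref{fact:lc}(2) gives $W_1(\nu,D)\le C\sqrt\kappa/\rho$. By \eqref{eq:WW}, part (b) of Definition~\ref{def:conc} holds.

For part (a), apply Lemma~\ref{lem:D0} with $t=c\rho^2/\kappa^2$, and put $b=\rho^2td/32$. By \eqref{eq:WW}, the triangle inequality and Fact~\ref{fact:lc}(2),
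\[
W(\nu,D)\le4\sqrt{\frac{2\KL(\nu\|D_0)}{td}}+\frac\rho2=\rho\sqrt{\frac{\KL(\nu\|D_0)}b}+\frac\rho2\le\rho\Big(1+\frac{\KL(\nu\|D_0)}b\Big).
\]
Theorem~\ref{thm:tech} now applies to every $m\le\rho^4Nb/4$, and this threshold is at least $c\rho^8d^2/\kappa^3\ge d^2/\ell$.
\end{proof}

\section{Conclusion}\label{sec:con}

For smooth models on concentrated data, tolerating malicious noise costs memory proportional to the effective dimension of the model times the dimension of the input, up to polylogarithmic factors. Polynomially many extra examples do not reduce this cost. For polynomial threshold functions, and for halfspaces under any isotropic log-concave marginal, storing a minimal training set is nearly the best use of memory. Our adversary computes the value function of the learner. It remains open whether the law survives when the adversary must run in polynomial time, and whether the factor $\operatorname{polylog}(n)$ is needed.

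\appendix

\section{Cited Tools}

All test functions in the paper are Borel. Minimizing frames and optimal couplings are chosen measurably, and the sets defined by suprema over $x$ are universally measurable.

\begin{fact}[\cite{BG99}]\label{fact:bg}
Under the isoperimetry condition of Assumption~\ref{as:iso}, every $\nu$ has a coupling with $D$ such that $\E\dist(x,x')\le\sqrt{2\KL(\nu\|D)/\Delta}$.
\end{fact}

\begin{fact}[Hypercontractivity; {\cite[Chapters 10 and 11]{OD14}}]\label{fact:hc}
Let $0\le\varrho<\lambda\le1$, and let $(\zeta_j,\zeta_j')$ be finitely many independent pairs. Suppose that each pair is of one of two types:
\begin{enumerate}
\item two standard Gaussians with correlation $\varrho$;
\item two draws from a finite distribution whose atoms have mass at least $\lambda$, where $\zeta'_j$ copies $\zeta_j$ with probability $\varrho$ and is drawn independently otherwise.
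\end{enumerate}
Then $\E F(\zeta)F(\zeta')\le\|F\|_{1+\varrho/\lambda}^2$ for every $F\ge0$.
\end{fact}

\begin{fact}\label{fact:lc}
Let $d\ge2$, and let $D$ be isotropic and log-concave on $\R^d$.
\begin{enumerate}
\item \cite{Kla23} Every log-concave $\mu$ on $\R^d$ satisfies $\Var_\mu F\le\kappa\|\Cov\mu\|\,\E_\mu\|\nabla F\|^2$, where $\kappa=C\log d$.
\item (See \cite{Led01}.) The exponential concentration implied by (1) gives $W_1(\nu,D)\le C\sqrt\kappa\,(1+\KL(\nu\|D))$. If $D_0$ is $t$-strongly log-concave, then $W_1(\nu,D_0)\le\sqrt{2\KL(\nu\|D_0)/t}$.
\item \cite{KL25} Let $\mu_s$ be the conditional law of $x\sim D$ given $sx+\sqrt s\,\xi$, which is stochastic localization at time $s$. Then $\|\Cov\mu_s\|\le1/s$ always, and $\Pr[\|\Cov\mu_s\|\ge2]\le e^{-c/s}$ for $s\le c/\log^2d$.
\end{enumerate}
\end{fact}

\section{Omitted Proofs from Section~\ref{sec:lb}}\label{app:lb}

\subsection{Proof of Lemma~\ref{lem:h}}

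Write a standard Gaussian as $t=t_0+\sigma\xi$ with $t_0\sim\Nor(0,1-\sigma^2)$. If $t>0$ and $|\xi|\le L$, then $t_0\ge-\sigma L=-\alpha$. Since $2\Pr[|\xi|>L\text{ or }t_0>L]\le6e^{-L^2/2}\le\delta$,
\[
2\E\big[F(t)\one\{t>0\}\big]\le2\E\big[F(t_0+\sigma\xi)\one\{-\alpha\le t_0\le L,\ |\xi|\le L\}\big]+\delta .
\]
Let $\mathcal G=\sigma^2\mathbb Z\cap[-L-1,L+1]$, so that $|\mathcal G|\le3L/\sigma^2$. Let $\bar t_0$ be the point of $\mathcal G$ nearest to $t_0$, and define the measure $\mu_0(\cdot)=2\Pr[\bar t_0\in\cdot\,,\ -\alpha\le t_0\le L]$. Replacing $t_0$ by $\bar t_0$ shifts $\xi$ by at most $\sigma$. On $|\xi|\le L$ this changes the Gaussian density by a factor of at most $e^{\sigma L+\sigma^2/2}\le1+2\alpha$. Hence
\[
2\E\big[F(t)\one\{t>0\}\big]\le(1+2\alpha)\int\E F(u+\sigma\xi)\,\mu_0(du)+\delta .
\]
The measure $\mu_0$ has mass at most $1+\alpha$, and its first moment $m_0$ satisfies $|m_0|\le2$. Add to $\mu_0$ a mass $\alpha$ spread uniformly on $\mathcal G$, and an atom of mass $\alpha$ at $-m_0/\alpha$. The result has first moment zero and mass at most $1+3\alpha$. Let $h$ have the normalized law.

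Then $|h|\le\max\{L+1,2/\alpha\}\le H$. Each atom has mass at least $\alpha\sigma^2/(3L(1+3\alpha))\ge\sigma^3/4$. The claimed inequality follows from $(1+2\alpha)(1+3\alpha)\le1+6\alpha$. \qed

\subsection{Proof of Lemma~\ref{lem:pool}}

Definition~\ref{def:conc}(a) gives $W(D_0,D)\le\rho$. So we can couple $Z$ with $Z'\sim D^r$ so that $\E\|\phi(z_i)-\phi(z'_i)\|\le\rho$ for each $i$. Let $M$ be the $r\times p$ matrix with rows $\phi(z_i')$, with singular values $s_1,\dots,s_r$. Let $U$ be obtained from a singular value decomposition of $M$ by replacing each $s_j$ by $1$. Its rows are orthonormal, and
\[
\E\|M-U\|_F^2=\E\sum_j(s_j-1)^2\le\E\sum_j(s_j^2-1)^2=\E\|MM^\top-I\|_F^2\le r^2/N .
\]
The expected average distance between the rows of $U$ and the $\phi(z_i)$ is thus at most $\rho+\sqrt{r/N}\le2\rho$. Markov's inequality gives the first claim.

For the second claim,
\[
\E_D\|P\phi(x)\|^2=\langle P,\E\phi\phi^\top\rangle\le\sqrt{r/N}\le\rho^2 .
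\]
If the non-generic instances had measure more than $e^{-1/\rho}$, the conditional law $\nu$ on them would satisfy $W(\nu,D)\le\rho$. Then $\E_\nu\|P\phi(x)\|\le2\rho$, which is impossible. \qed

\subsection{Proof of Lemma~\ref{lem:sampler}}

Let $\beta,\beta'$ be independent and let $\varrho=\beta\cdot\beta'$. This is the fraction of blocks in which they choose the same coordinate, so $q\varrho$ is binomial with parameters $q$ and $1/q$.

Fix $\beta$ and $\beta'$. For a row $a$ of $A$, both $a\cdot\beta$ and $a\cdot\beta'$ are copies of $h$. They are the same copy if $\beta$ and $\beta'$ agree on the block that supports $a$, which has probability $\varrho$. Otherwise they are independent. For a row of $G$, the two inner products are standard Gaussians with correlation $\varrho$. Different rows are independent. Put $\lambda=\sigma^3/4$. If $\varrho<\lambda$, then Fact~\ref{fact:hc} and $e^{-L}\le g\le1$ give
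\[
\E_Y\,g(Y\beta)g(Y\beta')\le\mu^{2/(1+\varrho/\lambda)}\le\mu^2e^{2L\varrho/\lambda}.
\]
If $\varrho\ge\lambda$, the final bound still holds, because the left-hand side is at most $\mu\le\mu^2e^L$. Now average over $\beta,\beta'$. With $u=2L/(\lambda q)\le8\alpha\sigma^5$,
\[
\E_Y\big(\E_\beta\, g(Y\beta)\big)^2\le\mu^2\Big(1+\frac{e^u-1}q\Big)^q\le\mu^2\exp(e^u-1)\le\mu^2(1+2u).
\]
Since $2u\le\alpha^4/4$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

We have $\|a\|\le qH=R/2$ and
\[
\Lambda_y(v)=\sigma^{-q^2}\,\E_a\exp\Big(\frac{\|v\|^2}2-\frac{\|v-ya\|^2}{2\sigma^2}\Big).
\]
The exponent is at most $\|a\|^2/(2(1-\sigma^2))\le q^2H^2$. Since $\log(1/\sigma)\le H^2$, we get $\Lambda_y\le e^{R^2}$.

The gradient of $\log\Lambda_y$ at $v$ is an average of vectors $v-(v-ya)/\sigma^2$, so its norm is at most $(\|v\|+R)/\sigma^2$. With $v=Y^\top e$ and $v'=Y^\top e'$, this gives
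\[
|\log\Lambda_y(v)-\log\Lambda_y(v')|\le\sigma^{-2}\big(\|v\|+\|v'\|+R\big)\|v-v'\|.
\]
The $a_i$ are independent and have mean zero, so every fixed $z\in\R^p$ satisfies
\[
\E\|Y^\top z\|^2=\sum_i(u_i\cdot z)^2\,\E\|a_i\|^2+q^2\|Tz\|^2\le R^2\|z\|^2 .
\]
By Cauchy--Schwarz, the expectation in the lemma is at most $3R^2\sigma^{-2}\|e-e'\|\le R^4\|e-e'\|$. \qed

\subsection{Proof of Lemma~\ref{lem:fresh}}

Let $e=\phi(x)$. Given $a_1,\dots,a_r$, the columns $Y_j=\mu_j+TG_j$ are independent Gaussians with covariance $T^2$ and means $\mu_j=\sum_iy_ia_{ij}u_i$. Put
\[
\tau=\|T^{-1}e\|,\qquad t_j=e\cdot Y_j,\qquad \zeta_j=(T^{-1}e)\cdot G_j/\tau .
\]
Given also $(I-ee^\top)Y_j$, the variable $t_j$ is Gaussian with variance $\tau^{-2}$, and $\zeta_j$ is its standardized value. So, given the $a_i$, the density of $Y$ with respect to the law of $Y[e\leftarrow\xi]$ is
\begin{equation}\label{eq:ratio}
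\prod_{j\le q^2}\tau\exp\big((t_j^2-\zeta_j^2)/2\big).
\end{equation}
Since $\|Pe\|\le2\rho$, we have $\|Te-e\|\le2\rho$ and $\|T^{-1}e-e\|\le2\rho/\sigma$. Hence $\log\tau\le\rho R$ and $\|Te-T^{-1}e/\tau\|\le6\rho/\sigma$. Now
\[
t_j-\zeta_j=\sum_iy_ia_{ij}\,(u_i\cdot e)+(Te-T^{-1}e/\tau)\cdot G_j .
\]
For fixed $j$, the $a_{ij}$ are independent, have mean zero and are bounded by $\sqrt qH$. By Hoeffding's lemma, $t_j-\zeta_j$ is subgaussian with parameter at most $2\rho\sqrt qH+6\rho/\sigma\le3\rho R$.

Therefore, except with probability $4q^2e^{-2R^2}\le e^{-3R^2/2}$, we have $|\zeta_j|\le2R$ and $|t_j-\zeta_j|\le6\rho R^2$ for all $j$. On this event the logarithm of \eqref{eq:ratio} is at most $14q^2\rho R^3\le14R^{-2}\le\alpha/2$, so \eqref{eq:ratio} is at most $1+\alpha$. This proves the inequality for $Y$. For $w$, apply it to functions of $Y\beta$ with $\beta$ fixed. \qed

\section{Omitted Proofs from Section~\ref{sec:intro}}

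\subsection{Proof of Corollary~\ref{cor:ex}}

\emph{Part 1.} Let $d'=\lfloor d/k\rfloor$. Take $k$ disjoint blocks $x^{(1)},\dots,x^{(k)}$ of $d'$ coordinates, and put
\[
\hat x^{(l)}=x^{(l)}/\|x^{(l)}\|,\qquad\phi(x)=\hat x^{(1)}\otimes\dots\otimes\hat x^{(k)}.
\]
Each $f_w$ is a degree-$k$ PTF, and $N=d'^{\,k}$ under both marginals. For $c_l\in[-1,1]$ we have $1-\prod_lc_l\le\sum_l(1-c_l)$, and so
\[
\|\phi(x)-\phi(z)\|^2\le\sum_l\|\hat x^{(l)}-\hat z^{(l)}\|^2 .
\]
On the hypercube the right-hand side is $4/d'$ times the Hamming distance on the chosen coordinates. We take it as $\dist$, and the bounded differences inequality gives $\Delta=d'/(4k)$. For the Gaussian we take $\dist(x,z)=2\sum_l\|\hat x^{(l)}-\hat z^{(l)}\|$. Concentration on each of the $k$ independent spheres gives $\Delta\ge cd'/k$. In both cases $N\Delta=\Omega_k(d^{k+1})$, and Theorem~\ref{thm:main} gives both statements.

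\medskip\noindent\emph{Part 2.} Let $\phi(x)=J^{-1/2}(\cos(\omega_j\cdot x),\sin(\omega_j\cdot x))_{j\le J}$. This is a unit vector, and $\phi(x)\cdot\phi(z)=\frac1J\sum_j\cos(\omega_j\cdot(x-z))$. Averaging over the $\omega_j$ and then over $x,z$,
\[
\E\frac1N\le\frac1J+\E\exp\Big(-\frac{\log J}d\|x-z\|^2\Big)=\frac1J+\Big(1+\frac{4\log J}d\Big)^{-d/2}\le\frac2J .
\]
So $N\ge J/40$ with probability at least $0.95$. Since $J\ge d$, the matrix with rows $\omega_j$ has norm at most $C\sqrt{J\log J/d}$ with probability at least $0.95$. On that event $\phi$ is $C\sqrt{\log J/d}$-Lipschitz, and Assumption~\ref{as:iso} holds with $\Delta\ge cd/\log J$. Apply Theorem~\ref{thm:main}. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

We use the Carbery--Wright inequality \cite{CW01}: a polynomial $Q$ of degree at most $k$ with $\E Q^2=1$ under the Gaussian satisfies $\Pr[|Q|\le t]\le Ck\,t^{1/k}$.

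\medskip\noindent\emph{Part 1.} Degree-$k$ PTFs have VC dimension $O(d^k)$. Store $O_{k,\epsilon}(d^k)$ examples and output a PTF with the fewest mistakes on them. With probability at least $\frac45$, at most a $2\eta$ fraction of the examples are corrupted, and the empirical errors on the clean ones are uniformly accurate to within $\epsilon/4$. The output then has error at most $\epsilon/2+O(\eta)$.

On the hypercube each example takes $d+1$ bits. For the Gaussian, clip each coordinate to $[-d,d]$ and round it to $O_k(\log d)$ bits. A normalized $Q$ has gradient at most $d^{O(k)}$ on $[-d,d]^d$, so rounding changes its value there by at most $1/d$. By Carbery--Wright, this changes the value of any given PTF with probability $o(1)$, uniformly over the class. The same argument therefore applies to the rounded examples.

\medskip\noindent\emph{Part 2.} Let $\chi(x)$ list the orthonormal Hermite polynomials of degree at most $k$, and put $c_f=\E f(x)\chi(x)$. The vector $f(x)\chi(x)$ has covariance at most the identity. Theorem~1.3 and Remark~1.7 of \cite{DKPP22} state that the mean of such a vector in dimension $p$ can be estimated to within $O(\sqrt\eta)$, with probability $0.9$, in one pass over $\operatorname{poly}(p/\eta)$ independent samples from an $\eta$-corrupted distribution, using $p\cdot\operatorname{polylog}(p/\eta)$ bits.

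Use this to estimate $c_f$, and output a PTF $f'$ such that $c_{f'}$ is within $O(\sqrt\eta)$ of the estimate. If $f=\sign Q$ with $\E Q^2=1$, then
\[
2\,\E\big[|Q|\one\{f\ne f'\}\big]=\E\big[Q\,(f-f')\big]\le\|c_f-c_{f'}\|=O(\sqrt\eta).
\]
So $\Pr[f\ne f']\le Ck\,t^{1/k}+O(\sqrt\eta/t)$ for every $t>0$. This is at most $\epsilon$ for suitable constants $t$ and $\eta$. \qed

\end{document}
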